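\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\bA}{{\bf A}}
\newcommand{\bC}{{\bf C}}
\newcommand{\bE}{{\bf E}}
\newcommand{\bI}{{\bf I}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title{Memory and the Cost of Rewiring in Linear Ring Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under exponentially correlated input, a linear ring of $N$ nodes has memory
capacity about $N$, while the best linear network with the same spectral radius
has capacity about $\kappa N$ for an explicit $\kappa>1$. We ask how much of
this gap can be closed by editing $\ell$ entries of the weight matrix, each by
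at most $W$ times the ring weight, without increasing the spectral radius. For
noiseless networks with optimal linear readouts we prove an upper bound on the
capacity at every size, and we construct networks that attain it asymptotically
when $\sqrt N\log^2N\ll\ell\ll N$. In this range the optimal capacity per node
is a closed-form function of $\ell\log W/N$, and we characterize the limiting
spectra that a positive value of this ratio allows. In the same range,
$N/\log_2W$ edits are asymptotically necessary and sufficient to match the best
dense network. Thus $N^{1/2+o(1)}$ edits suffice if their size is unrestricted,
whereas edits of bounded size must number a constant fraction of $N$ to raise
the capacity by any constant factor. The constructions use large weights and
exact arithmetic.
\end{abstract}

\maketitle

A driven recurrent network carries traces of its past inputs, and in
\emph{reservoir computing} (RC) a linear readout is trained to recover or
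combine them. The total amount that can be recovered is the memory capacity,
which is at most the number of nodes $N$ when the input is
uncorrelated~\cite{jaeger,white}. A directed ring with identical weights
already reaches this limit and needs only one link per node~\cite{rodan11}.
It is therefore a common starting point for design, and adding regular jumps to
it improves benchmark performance~\cite{rodan12}.

With correlated input the capacity can exceed $N$, and it depends on the
wiring~\cite{hermans,goudarzi,marzen}. Goudarzi \emph{et al.}~\cite{goudarzi}
derived formulas for the capacity of a given linear network under exponentially
correlated input. They evaluated them on a ring with $\ell$ randomly perturbed
links, found that the unperturbed ring did best, and concluded that regular
networks remember more but are sensitive to small structural changes. Gonon
\emph{et al.}~\cite{gonon} later bounded the capacity of any network by $N$
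times the peak of the normalized input spectrum. That bound is the same for
every wiring. Recent simulations show that dense circulant networks tuned to a
band-limited input outperform random orthogonal ones~\cite{schlegel}. These
works leave open how far the ring can be improved by changing $\ell$ links in
the best possible way. Here we give a lower bound on the cost of any
improvement, and a construction that meets it, constant included, for
$\sqrt N\log^2N\ll\ell\ll N$.

\vspace{2mm}
{\bf\em Model}---
We use the noiseless linear network of Ref.~\cite{goudarzi},
\begin{equation}
x_{t+1}=\Om x_t+\om u_t ,
\end{equation}
in its stationary regime, with real weights and $N\ge2$ nodes. The input is
stationary with mean zero and autocorrelation $R_{uu}(\tau)=a^{|\tau|}$, where
$a=e^{-\alpha}$ and $\alpha>0$. The memory function and the capacity are
\begin{equation}
m(\tau)=1-\min_{\boldsymbol\Psi}
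\big\langle(u_{t-\tau}-\boldsymbol\Psi x_{t+1})^2\big\rangle,
\qquad \MC=\sum_{\tau=0}^\infty m(\tau).
\end{equation}

Fix $0<\lambda<1$, and let $\bC$ be the permutation matrix of the ring
$0\to1\to\dots\to N-1\to0$. An \emph{$(\ell,W)$-edited ring} is a network
\begin{equation}
\Om=\lambda\bA,\qquad \bA=r\bC+\bE,\qquad 0\le r\le1,
\label{eq:class}
\end{equation}
in which $\bE$ has at most $\ell$ nonzero entries, each of modulus at most $W$,
and $\bA$ has spectral radius at most $1$. An edit may add a link or a
self-loop, change a weight, or remove a ring link. The factor $r$ allows the
network to be scaled down after editing. We write $\MC^*(N,\ell,W)$ for the
supremum of $\MC$ over these networks and over all $\om$. Throughout, $\alpha$
and $\lambda$ are fixed, $\log$ is the natural logarithm, and
$\|f\|=\max_{|z|=1}|f(z)|$.

\vspace{2mm}
{\bf\em Memory and the cost of edits}---
Define
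\begin{equation}
c=a\lambda,\qquad \kappa=\frac{1+c}{1-c},\qquad
P(\zeta)=\re\frac{1+c\zeta}{1-c\zeta},
\end{equation}
so that $0<P\le\kappa$ on the closed unit disk. The \emph{excited} eigenvalues
of $\bA$ are those of its restriction to the span of $\om,\bA\om,\dots$,
counted with multiplicity. Our starting point, valid for every $\bA$ of
spectral radius at most $1$, is the estimate (Appendix~\ref{app:mc})
\begin{equation}
\Big|\MC-\sum_{\zeta\ \mathrm{excited}}P(\zeta)\Big|\le\coth(\alpha/2).
\label{eq:mc}
\end{equation}
A ring driven at one node therefore has capacity $N+O(1)$. A chain with a unit
self-loop at every node has capacity $\kappa N+O(1)$, and no network of
spectral radius at most $\lambda$ does better to leading order. That chain
differs from the ring in $N+1$ entries.

The exchange between edits and memory is described by the following curve.
For $0\le\mu\le1$ let
\begin{equation}
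\eta(\mu)=\tfrac12\big[(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\big],
\end{equation}
which increases from $0$ to $\log2$, and set
\begin{equation}
G(h)=\sqrt{1+\mu^2(\kappa^2-1)},\qquad\text{where }\ \eta(\mu)=\min(h,\log2).
\label{eq:G}
\end{equation}
Thus $G$ rises continuously from $G(0)=1$ to $G(\log2)=\kappa$.

\begin{theorem}\label{thm:bound}
For every $(\ell,W)$-edited ring and every $\om$,
\begin{equation}
\MC\le N\,G(H/N)+\coth(\alpha/2),\qquad
H=\min\Big\{\log\Big[1+\prod_{i,j}\big(1+|E_{ij}|\big)\Big],\ 2^\ell\log2\Big\}.
\label{eq:bound}
\end{equation}
\end{theorem}

Since $H\le\log2+\ell\log(1+W)$, beating the ring by any fixed factor requires
$\ell\log(1+W)$ to be at least a constant times $N$. It also requires
$\ell\ge\log_2N-O(1)$, however large the edits are. Reaching
$(1-o(1))\kappa N$ requires
\begin{equation}
\ell\ge(1-o(1))\frac{N}{\log_2(1+W)} .
\label{eq:necessary}
\end{equation}
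At $W=1$ the chain with self-loops meets this bound.

The proof has two steps. The edits limit the size of
$q(z)=\det(\bI-z\bA)$ on the unit circle (Appendix~\ref{app:det}), and the size
of $q$ limits how many eigenvalues can gather where $P$ is large
(Appendix~\ref{app:curve}). Growth estimates for determinants have been used
before to locate the eigenvalues of perturbed shift
matrices~\cite{davies}. The second step is an inequality of
Erd\H{o}s--Tur\'an type~\cite{erdos}. Its extremal distribution has a point
mass at $1$ surrounded by a gap. Distributions of this form, and the function
$\eta$, are known from problems on prescribed zeros and angular
discrepancy~\cite{lachance,amoroso,shu}. What we prove is that they are also
extremal for the average of $P$, at every $c$ and every $h$.

\vspace{2mm}
{\bf\em The effect of designed edits}---
The bound suggests that one edit of size $W$ might do the work of $\log_2W$
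self-loops. This is not evident, because $o(N)$ parameters would then have to
move almost all of the $N$ eigenvalues to prescribed places without letting
any leave the disk. Our main result is that they can, and that the size of the
determinant is the only obstruction. For a probability measure $\nu$ on the
closed unit disk, let
\begin{equation}
U_\nu(z)=\int\log|1-z\zeta|\,d\nu(\zeta),\qquad |z|<1 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $N\to\infty$, with $\ell$ and $W$ depending on $N$ so that
\begin{equation}
\frac{\ell}{N}\to0,\qquad \frac{\ell}{\sqrt N\log^2N}\to\infty,\qquad
\frac{\ell\log W}{N}\to h\in(0,\infty].
\label{eq:regime}
\end{equation}
(i) Let $\nu$ be a probability measure on the closed unit disk that is
symmetric under conjugation. There is a sequence of $(\ell,W)$-edited rings for
which the empirical eigenvalue distribution of $\bA$ converges weakly to $\nu$
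if and only if $U_\nu\le h$ on the open disk. The sequence can be chosen with
$r=1$, with the input entering at one node, and with all but $o(N)$ eigenvalues
excited.

\noindent(ii) The optimal capacity satisfies
\begin{equation}
\frac{\MC^*(N,\ell,W)}{N}\longrightarrow G(h).
\end{equation}
\end{theorem}

Taking $h=\log2$ shows that Eq.~\eqref{eq:necessary} is sharp whenever
$W\to\infty$ and $\log W=o(\sqrt N/\log^2N)$. For example, $N/\log_2N$ edits
of size at most $N$ give the ring the capacity of the best dense network, to
leading order. So do $\ell=\sqrt N\log^3N$ edits of size at most $2^{N/\ell}$.

The first gains are the cheapest. For $\alpha=0.01$ and $\lambda=0.9$, values
used in Ref.~\cite{goudarzi}, we have $\kappa\approx17.4$. In the limit
\eqref{eq:regime}, doubling the capacity of the ring costs $h\approx0.005$,
reaching half of the maximum costs $h\approx0.13$, and reaching the maximum
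costs $h\approx0.69$.

The construction cuts the ring into long delay lines. Each line is closed by
feedback so that its determinant is a high power $p(z)^k$ of a fixed polynomial
whose reciprocal roots approximate $\nu$. A line of length $M$ would ordinarily
need $M$ feedback links, one per coefficient. We instead tap it about every
$\sqrt M$ steps, mix the taps, and feed the results back through a second line
of length about $\sqrt M$. The mixing matrix is dense, but the coefficients of
$p^k$ obey a short recurrence, and this lets us realize it with
$O(\sqrt M\log^2M)$ links (Appendix~\ref{app:factor}). The two-level splitting
is that of Paterson and Stockmeyer~\cite{paterson}, and the use of the
recurrence adapts the baby-step giant-step method of Strassen and the
Chudnovskys~\cite{strassen,chudnovsky}. In a network we must also absorb the
delay that each added link introduces, and keep the total amplification down to
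the value in Theorem~\ref{thm:bound}. We do so by moving the taps earlier and
by supplying the gain once, at the head of the line, where all the long
feedback paths share it (Appendix~\ref{app:network}).

\vspace{2mm}
{\bf\em The effect of random edits}---
The determinant estimate also applies to the perturbation studied in
Ref.~\cite{goudarzi}, which we read as additive Gaussian noise followed by
rescaling to spectral radius $\lambda$ (Appendix~\ref{app:random}).

\begin{theorem}\label{thm:random}
Add independent $\mathcal N(0,1)$ variables to any $\ell$ prescribed entries of
$\bC$, and rescale the result to spectral radius $\lambda$. If $\om$ is fixed
and excites all eigenvalues of the unedited ring, then
\begin{equation}
\mathbb E\,|\MC-N|\le3(\kappa^2-1)(\ell+1)+\coth(\alpha/2).
\end{equation}
\end{theorem}

So $o(N)$ Gaussian edits neither raise nor lower the exact capacity to leading
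order.

\vspace{2mm}
{\bf\em Discussion}---
Theorem~\ref{thm:bound} covers regularized and imperfectly trained linear
readouts, because their expected error is no smaller than the optimal one. The
lower bounds on capacity do not carry over in this way. Our networks have
large, precisely tuned weights, and we make no claim that they tolerate noise
or rounding. Exact and numerically estimated capacities are known to differ in
ill-conditioned networks~\cite{ballarin}. Likewise,
Theorem~\ref{thm:random} does not contradict the computations of
Ref.~\cite{goudarzi}, which use regularization, $N=100$, and $\ell$ up to
$N^2/2$. Our estimates become informative for $N\gg1/\alpha$.

Two ranges remain open. For bounded $W$ and $\ell$ proportional to $N$,
Theorem~\ref{thm:bound} holds, but we have not determined the optimal curve.
For unrestricted $W$, the number of edits needed to approach $\kappa N$ is at
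least $\log_2N-O(1)$ and at most $N^{1/2+o(1)}$, and we do not know whether
the square root can be lowered.

\vspace{2mm}
{\bf\em Conclusion}---
For exponentially correlated input, the ring falls short of the best linear
network of the same spectral radius by the factor $\kappa$. In the noiseless
model with $\sqrt N\log^2N\ll\ell\ll N$, the part of this gap that $\ell$ edits
can recover depends asymptotically only on $\ell\log W/N$ and is given by
Eq.~\eqref{eq:G}. A network can share all but a vanishing fraction of its
links with the ring and still have nearly the largest possible capacity, but
only if the sizes of its edits grow without bound.

\appendix

\section{Computing the capacity from the eigenvalues}
\label{app:mc}

Here we prove Eq.~\eqref{eq:mc}. Treating the input correlation as one
additional pole follows Ref.~\cite{francois}. The resulting sum of Poisson
kernels is of the kind found in Carleson's formula for the Dirichlet
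integral~\cite{carleson}.

Let $d_1,\dots,d_n$ be the excited eigenvalues of $\Om$, and let
$Q(z)=\prod_j(1-d_jz)$. We may allow complex readouts, since this does not
lower the error on a real target. The transfer functions
$\boldsymbol\Psi(\bI-z\Om)^{-1}\om$ form a space of dimension $n$. By Cramer's
rule it is contained in, and hence equal to,
\begin{equation}
\mathcal V=\{f/Q:\deg f<n\}.
\label{eq:V}
\end{equation}
The input has power spectrum $|\varphi|^2$, where
$\varphi(z)=\sqrt{1-a^2}/(1-az)$. The map
$\sum_kf_ku_{t-k}\mapsto\varphi\sum_kf_kz^k$ is therefore an isometry into the
space $H^2$ of power series with square-summable coefficients. Under this map
$m(\tau)$ is the squared norm of the projection of $z^\tau\varphi$ onto
$\varphi\mathcal V$.

Let $Sg=(g-g(0))/z$ be the backward shift. For $g\in H^2$ we have
$\langle g,z^\tau\varphi\rangle=\sqrt{1-a^2}\sum_ka^kg_{\tau+k}$, so
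\begin{equation}
w(g):=\sum_{\tau\ge0}|\langle g,z^\tau\varphi\rangle|^2
=(1-a^2)\,\|(I-aS)^{-1}g\|_2^2 .
\end{equation}
Thus $\MC$ is the sum of $w$ over an orthonormal basis of $\varphi\mathcal V$.

The space $\mathcal K=\{f/[(1-az)Q]:\deg f\le n\}$ contains $\varphi\mathcal V$
with codimension one. It consists of the solutions of the recurrence
$(S-a)\prod_j(S-d_j)g=0$. So $S$ acts on $\mathcal K$ as a companion matrix
with eigenvalues $a,d_1,\dots,d_n$. For $g\in\mathcal K$ put $y=(I-aS)^{-1}g$.
Then $y(0)=g(a)$, and
\begin{equation}
\re\big\langle(I+aS)(I-aS)^{-1}g,\,g\big\rangle
=\|y\|_2^2-a^2\|Sy\|_2^2=w(g)+a^2|g(a)|^2 .
\end{equation}
We sum over an orthonormal basis of $\mathcal K$ that extends one of
$\varphi\mathcal V$. The left side becomes the real part of a trace. Also
$\sum_g|g(a)|^2=1/(1-a^2)$, because the function $1/(1-az)$ represents
evaluation at $a$ and lies in $\mathcal K$. Hence
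\begin{equation}
\sum_gw(g)=\sum_{j=1}^n\re\frac{1+ad_j}{1-ad_j}+\frac1{1-a^2}.
\end{equation}
The one basis vector outside $\varphi\mathcal V$ contributes between $0$ and
$(1+a)/(1-a)=\coth(\alpha/2)$. The number $1/(1-a^2)$ lies in the same
interval. Substituting $d_j=\lambda\zeta_j$ gives Eq.~\eqref{eq:mc}.

\section{Bounding the determinant of an edited ring}
\label{app:det}

Expand $q(z)=\det(\bI-zr\bC-z\bE)$ as a multi-affine function of the nonzero
entries of $-z\bE$. The empty set of entries contributes $1-(rz)^N$. The
coefficient of a nonempty set is zero if two of its entries share a row or a
column. Otherwise it is, up to sign, a proper minor of $\bI-zr\bC$.

The bipartite graph that joins the rows and columns of $\bI+\bC$ through its
nonzero entries is one cycle of length $2N$. Deleting at least one vertex
leaves a union of paths, which has at most one perfect matching. Each proper
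minor is therefore $0$ or $\pm(rz)^j$ for some $j$. It follows that $q$ has at
most $2^\ell+1$ monomials, and that its coefficients satisfy
\begin{equation}
\sum_j|q_j|\le1+\prod_{i,j}\big(1+|E_{ij}|\big).
\label{eq:l1}
\end{equation}
So far we have not used the condition on the spectral radius.

Akhtari and Vaaler~\cite[Theorem 1.1]{akhtari} proved the following. If
$f=\sum_{j=0}^kf_jz^{n_j}$ is a nonzero polynomial with $n_0<\dots<n_k$, then
$|f_j|\le\binom kj\mathfrak M(f)$, where $\mathfrak M(f)$ is the geometric mean
of $|f|$ on the unit circle. For an edited ring, $q=\prod_j(1-\zeta_jz)$ with
$|\zeta_j|\le1$, so $\mathfrak M(q)=1$ and $\sum_j|q_j|\le2^{2^\ell}$. Together
with Eq.~\eqref{eq:l1} this gives $\log\|q\|\le H$. The empirical eigenvalue
distribution $\nu_N$ of $\bA$ thus satisfies
\begin{equation}
U_{\nu_N}(z)=\frac1N\log|q(z)|\le\frac HN\qquad(|z|<1).
\label{eq:UH}
\end{equation}

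\section{Computing the optimal eigenvalue distribution}
\label{app:curve}

\begin{lemma}\label{lem:curve}
Let $h\ge0$. Among probability measures $\nu$ on the closed unit disk with
$U_\nu\le h$, the maximum of $\int P\,d\nu$ is $G(h)$. It is attained by a
measure that is symmetric under conjugation.
\end{lemma}

Theorem~\ref{thm:bound} follows from this lemma and Eqs.~\eqref{eq:mc} and
\eqref{eq:UH}. Indeed, since $P>0$, including the unexcited eigenvalues can
only increase the sum in Eq.~\eqref{eq:mc}.

\emph{Upper bound.} The case $h\ge\log2$ follows from $P\le\kappa$, and the
case $h=0$ follows by letting $h\downarrow0$. So let $h=\eta(\mu)$ with
$0<\mu<1$, and write $G=G(h)$. Note that
$h=\mu\artanh\mu+\frac12\log(1-\mu^2)$. We will find a probability measure
$\sigma$ on the unit circle such that
\begin{equation}
V(\zeta):=\int\log|1-z\zeta|\,d\sigma(z)\ \ge\
h+\frac{G\artanh\mu}{\mu(\kappa^2-1)}\,\big(P(\zeta)-G\big)
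\label{eq:dual}
\end{equation}
for all $|\zeta|<1$. This suffices. For $s<1$ we have
$\int V(s\zeta)\,d\nu(\zeta)=\int U_\nu(sz)\,d\sigma(z)\le h$, hence
$\int P(s\zeta)\,d\nu\le G$, and we let $s\to1$.

Put
\begin{equation}
t_0=\frac{\mu}{\sqrt{1-\mu^2}},\qquad B_0=\frac1\mu,\qquad
B=\frac{G}{\mu\kappa},\qquad \epsilon=(B^2-1)\artanh\mu .
\end{equation}
Then $B_0^2=1+t_0^{-2}$ and $B^2=1+(\kappa t_0)^{-2}$, so $1<B<B_0$. We will
use twice that
\begin{equation}
\frac{(1-s^2)\artanh s}{s}=1-\sum_{j\ge1}\frac{2s^{2j}}{4j^2-1}
\label{eq:mono}
\end{equation}
is decreasing and at most $1$ on $(0,1)$.

Let $f_\beta(X)=\beta/[\pi(X^2+\beta^2)]$ be the Cauchy density, and let
$f=f_{B_0}+\epsilon\,\partial_\beta f_\beta|_{\beta=B}$. This function has
integral $1$. It is nonnegative, because
\begin{equation}
-\epsilon\,\partial_\beta f_\beta\big|_{\beta=B}
\le\frac{(1-B^{-2})\artanh\mu}{\pi}\,\frac{B^2}{X^2+B^2}
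\le\frac{(1-\mu^2)\artanh\mu}{\pi}\,\frac{B_0^2}{X^2+B_0^2}\le f_{B_0}.
\end{equation}
We take $\sigma$ to be the law of $e^{i\phi}$, where
$\tan(\phi/2)=\pm t_0\sqrt{1+X^2}$, the variable $X$ has density $f$, and the
sign is independent and uniform.

First let $\zeta=e^{i\theta}\ne-1$. Put $t=\tan(\theta/2)$, $y=1-t^2/t_0^2$ and
$x=\sqrt{\max(y,0)}\in[0,1]$. Then
\begin{equation}
|1-e^{i\phi}\zeta|\,|1-e^{-i\phi}\zeta|=2|\cos\theta-\cos\phi|
=\frac{4\,|X^2+y|}{t_0^2\,(X^2+B_0^2)(B_0^2-y)} .
\label{eq:pair}
\end{equation}
The Poisson formula for a half-plane gives
$\int\log|X-\xi|\,f_\beta(X)\,dX=\log|i\beta-\xi|$ for
$\operatorname{Im}\xi\le0$. For $\beta>1$, the $f_\beta$-average of half the
logarithm of Eq.~\eqref{eq:pair} is therefore
\begin{equation}
V_\beta=\log\frac{2}{t_0(\beta+B_0)}
+\frac12\log\frac{\beta^2-y}{B_0^2-y}+\artanh\frac x\beta .
\end{equation}
Since $|\partial_\beta f_\beta|\le f_\beta/\beta$, we may differentiate under
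the integral. This gives
$V=V_{B_0}+\epsilon\,\partial_\beta V_\beta|_{\beta=B}$, that is,
\begin{equation}
V(\zeta)=\frac12\log(1-\mu^2)
+\Big[\artanh(\mu x)-\frac{\epsilon x}{B^2-x^2}\Big]
+\epsilon\Big[\frac{B}{B^2-y}-\frac1{B+B_0}\Big].
\label{eq:three}
\end{equation}
The first bracket is nonnegative. To see this, note that
$(\beta^2-1)/(\beta^2-x^2)$ is nondecreasing in $\beta>1$, so that by
Eq.~\eqref{eq:mono}
\begin{equation}
\frac{\epsilon x}{B^2-x^2}\le\frac{x(1-\mu^2)\artanh\mu}{1-\mu^2x^2}
\le\artanh(\mu x).
\end{equation}
For the second bracket we use $P(\zeta)=\kappa(1+t^2)/(1+\kappa^2t^2)$ and
\begin{equation}
\frac{B^2-1}{B^2-y}=\frac1{1+\kappa^2t^2}=\frac{\kappa P-1}{\kappa^2-1},
\qquad
\frac{B^2-1}{B+B_0}=\frac{B_0-B}{\kappa^2-1}.
\end{equation}
The last term of Eq.~\eqref{eq:three} thus equals
\begin{equation}
\frac{(GP-1)\artanh\mu}{\mu(\kappa^2-1)}
=\mu\artanh\mu+\frac{G\artanh\mu}{\mu(\kappa^2-1)}\,(P-G).
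\end{equation}
This proves Eq.~\eqref{eq:dual} on the unit circle, apart from one point. As
functions of $\zeta$, both $P$ and $\log|1-z\zeta|$ with $|z|=1$ are the
Poisson integrals of their boundary values. The logarithm is bounded above, so
Fubini's theorem applies and the same holds for $V$. Hence
Eq.~\eqref{eq:dual} holds in the disk.

\emph{Attainment.} Let $0\le\mu\le1$ satisfy $\eta(\mu)=\min(h,\log2)$, and put
\begin{equation}
F(z)=\Big[1-\mu^2+\mu^2\Big(\frac{1+z}{1-z}\Big)^2\Big]^{1/2},\qquad |z|<1 .
\end{equation}
The bracket avoids $(-\infty,0]$, so the principal root is analytic and has
positive real part. Also $F(0)=1$ and $F(\bar z)=\overline{F(z)}$. By the
Herglotz representation, $F(z)=\int(1+z\zeta)/(1-z\zeta)\,d\nu(\zeta)$ for a
symmetric probability measure $\nu$ on the circle. In particular
$\int P\,d\nu=F(c)=G(h)$.

We have $z\,\partial_z\int\log(1-z\zeta)\,d\nu=(1-F)/2$. Hence
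$\partial_\theta U_\nu(se^{i\theta})=\frac12\operatorname{Im}F(se^{i\theta})$,
which is nonnegative for $0<\theta<\pi$. Since $0\le F(-s)\le1$ for $0\le s<1$,
\begin{equation}
U_\nu(z)\le U_\nu(-|z|)\le\int_0^1\frac{1-F(-s)}{2s}\,ds
=\int_0^1\frac{1-\sqrt{1-\mu^2+\mu^2v^2}}{1-v^2}\,dv ,
\end{equation}
where $v=(1-s)/(1+s)$. The last integral is continuous in $\mu$ and vanishes at
$\mu=0$. For $\mu<1$ its derivative is
$\int_0^1\mu(1-\mu^2+\mu^2v^2)^{-1/2}dv=\artanh\mu=\eta'(\mu)$. It therefore
equals $\eta(\mu)\le h$, and the lemma is proved.

\section{Computing the feedback coefficients with few links}
\label{app:factor}

Fix a real polynomial $p(z)=\sum_ep_ez^e=\prod_{i=1}^d(1-\zeta_iz)$ with
$d\ge1$ and $0<|\zeta_i|\le1$. In this appendix and the next, implied constants
depend only on $p$. Write
\begin{equation}
p(z)^k=\sum_jb_jz^j,\qquad M=dk\ge4,
\end{equation}
with $b_j=0$ outside $0\le j\le M$. Let $n$ be the least power of two with
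$n^2\ge M$, so that $n<2\sqrt M\le M$. Expanding the product, and using
Cauchy's estimate, we have
\begin{equation}
|b_j|\le\min\big(M^j,\ \|p\|^k\big)\qquad(j\ge0).
\label{eq:coef}
\end{equation}

\begin{lemma}\label{lem:factor}
There is an integer $K\ge4$, depending only on $p$, with the following
property. Let $x_0,\dots,x_{n-1}$ be integers in $[0,2n^2]$, and let
$\Gamma_j=\max_{x\le x_j}|b_x|\ge1$. Then the matrix
\begin{equation}
T_{ij}=b_{x_j+i}/\Gamma_j\qquad(0\le i,j<n)
\end{equation}
is a product $T_D\cdots T_1$ of $D=K(\log_2n)^2$ real matrices. Each factor has
at most $Kn$ rows, columns and nonzero entries, and all entries have modulus at
most $\Lambda=n^{Kn}$.
\end{lemma}

Call a linear map a \emph{layer} if its matrix has $O(n)$ rows, columns and
nonzero entries, all of modulus at most $n^{O(n)}$. It suffices to compute the
map $v\mapsto(\sum_iv_iT_{ij})_j$ in $O(\log^2n)$ layers. Transposing and
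padding with identity factors then gives the lemma.

We use one basic operation. A variable polynomial of degree $O(s)$ can be
multiplied by a fixed polynomial of degree $O(s)$ by a fast Fourier transform,
a diagonal map, and an inverse transform. With complex numbers stored as pairs
of reals, this takes $O(\log2s)$ linear steps with $O(s)$ nonzero entries each.
The entries are either $O(1)$ or bounded by the sum of the moduli of the fixed
coefficients. So $O(n/s)$ such products with $s\le n$ can be carried out in
parallel in $O(\log n)$ layers, provided that the fixed coefficients are at
most $n^{O(n)}$. Copying, adding, truncating and reversing coefficient lists
take one layer each.

\emph{The recurrence.} Comparing coefficients in $p\,(p^k)'=kp'p^k$ gives
\begin{equation}
(x+1)\,b_{x+1}=\sum_{e=1}^d\big[(k+1)e-x-1\big]\,p_e\,b_{x+1-e}\qquad(x\ge0).
\end{equation}
In terms of ${\bf b}_x=(b_x,\dots,b_{x-d+1})^\top$, this reads
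$(x+1){\bf b}_{x+1}=\Phi(x){\bf b}_x$. Here $\Phi$ is a $d\times d$ matrix
whose entries are affine in $x$, with coefficients $O(n^2)$. For an integer
interval $I=[s,t)\subseteq[0,n)$ define
\begin{equation}
\Delta_I(x)=\prod_{i\in I}(x+i+1),\qquad
\Phi_I(x)=\Phi(x+t-1)\cdots\Phi(x+s),\qquad
Z_I(x)=\sum_{i\in I}v_i\,\Delta_{[i,t)}(x)\,{\bf e}_1^\top\Phi_{[s,i)}(x),
\end{equation}
where empty products are identities. The recurrence gives
$b_{x+i}={\bf e}_1^\top\Phi_{[0,i)}(x){\bf b}_x/\Delta_{[0,i)}(x)$, so
\begin{equation}
\sum_{i<n}v_i\,b_{x+i}=\frac{Z_{[0,n)}(x)\,{\bf b}_x}{\Delta_{[0,n)}(x)} .
\label{eq:eval}
\end{equation}

\emph{Forming the polynomial.} The row vector $Z_I$ has degree at most $|I|$ in
$x$ and is linear in $v$. For single points $I$, all the $Z_I$ are obtained in
one layer. If the interval $J$ immediately follows $I$, then
\begin{equation}
Z_{I\cup J}=\Delta_JZ_I+Z_J\Phi_I .
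\end{equation}
The polynomials $\Delta_J$ and $\Phi_I$ do not depend on $v$, and their
coefficients are at most $n^{O(n)}$. Merging dyadic intervals in $\log_2n$
rounds thus produces $Z_{[0,n)}$ in $O(\log^2n)$ layers.

\emph{Evaluating it.} We evaluate the $d$ components of $Z_{[0,n)}$ at all the
$x_j$ with a remainder tree~\cite{borodin}. Descend through the dyadic
intervals $J\subseteq[0,n)$, reducing the remainder from the parent interval
modulo $\pi_J(x)=\prod_{j\in J}(x-x_j)$. If $|J|=s$, the polynomial $f$ to be
reduced has degree less than $2s$. Write $f=g\pi_J+f_0$ with $\deg f_0<s$. Then
\begin{equation}
y^{s-1}g(1/y)\equiv y^{2s-1}f(1/y)\prod_{j\in J}(1-x_jy)^{-1}\pmod{y^s}.
\end{equation}
So $g$, and then $f_0$, are obtained by two multiplications by fixed
polynomials. The coefficients of $\pi_J$ are at most $(1+2n^2)^s$, and those of
the truncated series are at most $4^s(2n^2)^s$. The descent therefore takes
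$O(\log^2n)$ layers, and it ends with the values $Z_{[0,n)}(x_j)$.

A last layer takes the inner product of each value with the fixed vector
${\bf b}_{x_j}/[\Gamma_j\Delta_{[0,n)}(x_j)]$, whose entries have modulus at
most $1$. By Eq.~\eqref{eq:eval}, this completes the proof of the lemma.

\section{Constructing the optimal networks}
\label{app:network}

\begin{lemma}\label{lem:block}
Let $k$ be sufficiently large in terms of $p$, and let $W\ge M^4$. There is a
real matrix $\bA_p$ of size $M+O(\sqrt M\log^2M)$ such that
\begin{equation}
\det(\bI-z\bA_p)=p(z)^k,\qquad \big[(\bI-z\bA_p)^{-1}\big]_{00}=p(z)^{-k}.
\label{eq:block}
\end{equation}
It differs from the matrix of the unit-weight path $0\to1\to\cdots$ in at most
\begin{equation}
\frac{k\log\|p\|}{\log W}+O\big(\sqrt M\log^2M\big)
\label{eq:count}
\end{equation}
entries, each by at most $W$.
\end{lemma}

Take $K$, $D$ and $\Lambda$ from Lemma~\ref{lem:factor}, and set
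\begin{equation}
x_j=KDn+jn,\qquad y_j=x_j-D-1,\qquad
s=\Big\lceil\frac{k\log\|p\|+D\log\Lambda}{\log W}\Big\rceil .
\end{equation}
For large $k$ we have $x_0\le M$ and $x_{n-1}\le2n^2$, so that lemma applies.
Also $y_j\ge x_j/2$, and $s\le k\log\|p\|/\log W+KDn+1$. The network has three
parts.

\emph{Main line.} Nodes $0,\dots,M-1$ form a path. The link $j-1\to j$ has
weight $W$ if $j\le s$, and weight $1$ otherwise. The gain from node $0$ to
node $j$ is then $g_j=W^{\min(j,s)}$.

\emph{Short loops.} For $1\le j<x_0$, add a link from node $j-1$ to node $0$
with weight $-b_j/g_{j-1}$. This closes a loop of length $j$ and total weight
$-b_j$. By Eq.~\eqref{eq:coef}, $|b_j|\le W^{\min(j,s)}\le Wg_{j-1}$, so the
new link has modulus at most $W$.

\emph{Long loops.} Add $D$ groups of auxiliary nodes, with group $t$ indexed by
the rows of $T_t$. For $2\le t\le D$, connect group $t-1$ to group $t$ by the
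matrix $T_t/\Lambda$. For each $j$ with $x_j\le M$, connect node $y_j$ of the
main line to group $1$ by column $j$ of $T_1/\Lambda$, multiplied by
$-\Lambda^D\Gamma_j/g_{y_j}$. Group $D$ has nodes $i=0,\dots,n-1$. Join each of
its nodes $i\ge1$ to its node $i-1$, and join its node $0$ to node $0$ of the
main line, all with weight $1$.

These weights have modulus at most $1$, because
$g_{y_j}\ge\Lambda^D\Gamma_j$. Indeed, by Eq.~\eqref{eq:coef},
\begin{equation}
W^s\ge\Lambda^D\|p\|^k\ge\Lambda^D\Gamma_j,\qquad
W^{y_j}\ge M^{2x_j}\ge n^{KDn}M^{x_j}\ge\Lambda^D\Gamma_j .
\end{equation}
Consider the loops that leave the main line at $y_j$ and enter group $D$ at
$i$. They have length $y_j+D+i+1=x_j+i$, and their weights sum to
\begin{equation}
g_{y_j}\cdot\Big(-\frac{\Lambda^D\Gamma_j}{g_{y_j}}\Big)\cdot
\frac{T_{ij}}{\Lambda^D}=-b_{x_j+i}.
\end{equation}
Every length from $x_0$ to $M$ arises from exactly one pair $(i,j)$, and
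$b_{x_j+i}=0$ for greater lengths.

Deleting node $0$ of the main line leaves an acyclic graph, so the
corresponding cofactor of $\bI-z\bA_p$ is $1$. By the Schur complement formula,
the determinant is $1$ minus the generating function of the loops through node
$0$. This equals $1+\sum_{j\ge1}b_jz^j=p^k$, which proves
Eq.~\eqref{eq:block}.

Finally, number the $O(Dn)$ auxiliary nodes after the main line. To obtain
$\bA_p$ from the path, we cancel the path links that enter auxiliary nodes,
raise at most $s$ weights, and add $O(Dn)$ links. No entry changes by more than
$\max(W,2)=W$. Since $Dn=O(\sqrt M\log^2M)$, the count in
Eq.~\eqref{eq:count} follows, and Lemma~\ref{lem:block} is proved.

\emph{Necessity in Theorem~\ref{thm:main}(i).} Under Eq.~\eqref{eq:regime},
$\limsup H/N\le h$. For $|z|<1$ the function $\log|1-z\zeta|$ is continuous in
$\zeta$ on the closed disk, so Eq.~\eqref{eq:UH} passes to the weak limit.

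\emph{Sufficiency in Theorem~\ref{thm:main}(i).} We always have
$U_\nu\le\log2$. If $h>\log2$, we may therefore lower $W$ to $2^{N/\ell}$, and
so assume that $0<h\le\log2$.

Suppose first that $\nu$ is uniform on the reciprocal roots
$\zeta_1,\dots,\zeta_d$ of a polynomial $p$ as above, and that
$\log\|p\|<hd$. Put $L=\log W$ and $\delta=L\log^2N/\sqrt N$. By
Eq.~\eqref{eq:regime}, $L\to\infty$ and $\delta\to0$. Choose
\begin{equation}
k=\big\lfloor\min(L^3,\delta N)/d\big\rfloor .
\end{equation}
Then $M\to\infty$, $M=o(N)$, $M^4\le L^{12}\le W$ for large $N$, and
\begin{equation}
\frac{L\log^2M}{\sqrt M}=O\Big(\frac{\log^2L}{\sqrt L}+\sqrt\delta\Big)\to0 .
\label{eq:overhead}
\end{equation}

Place as many copies of $\bA_p$ as fit consecutively along the ring, say $R$ of
them. Then $RM=(1-o(1))N$. Cancel the ring link that enters the first node of
each copy. Join the first node of each copy, except the last copy, to the first
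node of the next with weight $1$. The resulting matrix $\bA$ is block
triangular, and any leftover nodes form a path. Hence $\det(\bI-z\bA)=p^{kR}$.
The spectral radius is at most $1$, and the eigenvalue distribution tends to
$\nu$. By Eqs.~\eqref{eq:count} and \eqref{eq:overhead}, the number of edits is
at most
\begin{equation}
\frac NM\Big[\frac{k\log\|p\|}{L}+O\big(\sqrt M\log^2M\big)\Big]
=\frac NL\Big[\frac{\log\|p\|}{d}+o(1)\Big].
\end{equation}
For large $N$ this is less than $\ell=(h+o(1))N/L$.

Feed the input to the first node of the first copy. The coordinate of
$(\bI-z\bA)^{-1}\om$ at the first node of the last copy is $z^{R-1}/p^{kR}$,
which is in lowest terms. By Eq.~\eqref{eq:V}, all $RM$ nonzero eigenvalues are
excited.

Now let $\nu$ be any symmetric probability measure with $U_\nu\le h$. The
function $U_\nu$ is harmonic and $U_\nu(0)=0<h$. By the strong maximum
principle, $\max_{|z|=1}U_\nu(\rho z)<h$ for every $0<\rho<1$. The image of
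$\nu$ under $\zeta\mapsto\rho\zeta$ is a weak limit of uniform measures on
finite, conjugation-symmetric lists of nonzero points of modulus at most
$\rho$. Their potentials converge uniformly on $|z|\le1$, because
$\log|1-z\zeta|$ is uniformly continuous for $|z|\le1$ and $|\zeta|\le\rho$.
Letting $\rho\to1$, we see that $\nu$ is a weak limit of measures of the kind
already treated. Each of these is realized for all large $N$, so letting $p$
change sufficiently slowly with $N$ gives the required sequence.

\emph{Proof of Theorem~\ref{thm:main}(ii).} Theorem~\ref{thm:bound}, with the
continuity and monotonicity of $G$, gives $\limsup\MC^*/N\le G(h)$. For the
converse, apply part (i) to the maximizing measure of Lemma~\ref{lem:curve}.
All but $o(N)$ eigenvalues are excited, and $P$ is bounded and continuous. So
Eq.~\eqref{eq:mc} gives $\MC/N\to\int P\,d\nu=G(h)$.

\section{Bounding the effect of Gaussian edits}
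\label{app:random}

Here we prove Theorem~\ref{thm:random}. Let $\bA_0=\bC+\bE$ have spectral
radius $\rho$. Both $\det\bA_0$ and
$\det(\om,\bA_0\om,\dots,\bA_0^{N-1}\om)$ are polynomials in the edits that do
not vanish at $\bE=0$. Almost surely, then, $\rho>0$ and all eigenvalues of
$\bA=\bA_0/\rho$ are excited. Let $q(z)=\det(\bI-z\bA)$. Applying
Eq.~\eqref{eq:l1} to $\bA_0$ and using $\rho^N\ge|\det\bA_0|$, we find
\begin{equation}
\|q\|\le\Big[1+\prod_{i,j}\big(1+|E_{ij}|\big)\Big]
\max\big(1,|\det\bA_0|^{-1}\big).
\end{equation}

Let $\xi$ be standard normal and $t\ne0$. On $[-\frac12,\frac12]$ the density
of $1+t\xi$ is at most $e^{-1/(8t^2)}/(|t|\sqrt{2\pi})\le\frac12$. Hence
$\mathbb E|1+t\xi|^{-1/2}\le2\sqrt2<3$, and this also holds for $t=0$. The
determinant of $\bA_0$ is affine in each edit and equals $\pm1$ at $\bE=0$.
Integrating out one edit at a time gives
$\mathbb E|\det\bA_0|^{-1/2}\le3^\ell$. By Jensen's inequality,
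\begin{equation}
\mathbb E\log\|q\|\le\log(1+2^\ell)+2\log(1+3^\ell)\le3(\ell+1).
\end{equation}

The function $\log q(z)=-\sum_{j\ge1}z^j\tr\bA^j/j$ is analytic in the open
disk, vanishes at $0$, and has real part at most $\log\|q\|$.
Carath\'eodory's coefficient inequality gives $|\tr\bA^j|\le2j\log\|q\|$.
Therefore
\begin{equation}
\Big|\sum_\zeta P(\zeta)-N\Big|=2\Big|\sum_{j\ge1}c^j\tr\bA^j\Big|
\le\frac{4c}{(1-c)^2}\log\|q\|=(\kappa^2-1)\log\|q\| .
\end{equation}
Taking expectations and using Eq.~\eqref{eq:mc} completes the proof.

\end{document}
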